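# Separating Aging from Selective Mortality in Cross-Sectional Data: Identifiability of the Order-Isomorphic Rate Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Old participants in a cross-sectional study differ from young ones because they have aged and because they have survived. We separate these effects in the model of Pierson et al. (2019), where features are an order-isomorphic function of a latent state that grows linearly with age. Individuals may die of finitely many unknown causes, each with a smooth proportional hazard and a baseline that is analytic in age, such as a Gompertz or Weibull baseline. For every smooth positive density of rates and every known noise law, survivors observed on any open interval of ages determine the latent dimension, the decoder and the distribution of rates at birth, up to relabeling and units. They also determine the hazard up to an additive function of age. Under further conditions on the rates, which independent lognormal rates satisfy, the noise law and a state-dependent probability of volunteering can be unknown too. When excess mortality depends on the state alone, an explicit reweighting cancels it. Under an integrability condition, four suitably spaced ages then suffice, while two do not in general.

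## 1 Introduction

A cross-sectional study of aging measures only the living. If those who age fastest die first, a population's trend can differ from the trend of every one of its members (Vaupel and Yashin, 1985), and the search for biomarkers can be steered away from the causes of aging (Nelson et al., 2020). Biobanks add a second filter, since their volunteers are unusually healthy (Fry et al., 2017).

Pierson et al. (2019) proposed a model for learning individual change from such data. A person with rate vector $r$ has features $f(rt)$ at age $t$, plus noise. They proved that a smooth order-isomorphic decoder $f$ is identifiable when the laws of the rates and the noise are known. Their argument requires the rates to have the same law at every age, which selective mortality prevents. They listed survivorship bias as future work.

Can aging and selection be told apart without observing a single death? In general they cannot. A density may fall in some region because people move out of it or because they die there, and the two are confounded even in linear Gaussian dynamics (Zhang et al., 2025). Here the difficulty is greater: the state is latent, the population size is unknown, and selection has acted for decades before the first observation.

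We show that the rate model nevertheless separates them. Throughout, the decoder is a continuous order isomorphism and the rates have a smooth positive density. Both are unknown, and the rates may be dependent.

1. **Mortality.** Suppose that deaths follow competing proportional hazards with analytic baselines, and that the noise law is known. Then any open interval of ages identifies the model up to its unavoidable symmetries (Theorem 1 and Proposition 1). There is no rank or genericity condition, and no exceptional rate density.
2. **Volunteers and noise.** If the true rate density is analytic with light tails, an unknown participation probability is also identified up to a constant factor (Theorem 2). Among models whose rates have a lognormal factor, the noise law can be unknown as well (Proposition 1).
3. **Finitely many ages.** If excess mortality has no direct dependence on age, it cancels from an explicit combination of two cross-sections. With known noise and an integrability condition, ages 40, 48, 50 and 60 identify the model (Theorem 3).

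Section 5 shows that analyticity cannot be weakened to smoothness, that the tail condition cannot be dropped, and that two ages are not enough. All results concern exact distributions. We make no claim about sample complexity.

## 2 Model

Each individual draws a rate vector $r\in(0,\infty)^k$ at birth from a density $p$. At age $t$ the latent state is $z_t=rt$, and the features are
$$x_t=f(rt)+\epsilon'\in\mathbb R^d .$$
As in Pierson et al. (2019), $\epsilon'=g(b)+\epsilon$ collects time-independent traits and measurement error. We denote its law by $\nu$.

We add two mechanisms. An individual in state $z$ at age $t$ dies with hazard $h(z,t)$, and a living individual joins the study with probability $w(z)$. The noise is independent of the rates, the lifetime and participation, except where Section 4 allows otherwise. All birth cohorts follow the same model. The data are the laws $P_t$ of $x_t$ among living participants of age $t$.

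**Monotonicity.** Write $u\preceq v$ when $u_i\le v_i$ for all $i$. We call $f$ an *order isomorphism* when $f(u)\preceq f(v)$ holds exactly if $u\preceq v$. It need not be onto. "Smooth" means $C^\infty$.

- **(A1)** $f:[0,\infty)^k\to\mathbb R^d$ is a continuous order isomorphism.
- **(A2)** $p$ is smooth and positive on $(0,\infty)^k$.

**Selection.** Each cause of death has its own proportional hazards model.

- **(A3)** For some finite $m$,
$$h(z,t)=\lambda_0(t)+\sum_{j=1}^m\lambda_j(t)\,h_j(z),\qquad \lambda_j(t)=t^{\beta_j-1}\kappa_j(t).$$
Here $\lambda_0\ge0$ is locally integrable on $[0,\infty)$, $\beta_j>0$, and $\kappa_j$ is positive and real-analytic on $[0,\infty)$. Each $h_j\ge0$ is smooth on $(0,\infty)^k$. It and all its derivatives with respect to $\log z$ are bounded on bounded sets of $z$.
- **(A4)** $w:(0,\infty)^k\to(0,1]$ is smooth and has a positive limit as $z\to0$.

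Constant, Gompertz and Weibull baselines are all allowed. None of $k,m,\lambda_j,h_j$ is assumed known.

**Cross-sections.** We use the coordinates $y=\log z$ and $\tau=\log t$, and write $\ell$ for the log-density of $\log r$. A person in state $z$ at age $t$ was in state $zs/t$ at age $s$. The density $\pi_t$ of $y$ among living participants therefore satisfies
$$\log\pi_t(y)=\ell(y-\tau\mathbf 1)-H(y,t)+\log w(e^y)+\text{a function of }t, \tag{1}$$
where
$$H(y,t)=\sum_{j=1}^m\int_0^t\lambda_j(s)\,h_j(e^ys/t)\,ds .$$

**Interpretation.** Some changes to a model leave every $P_t$ unchanged.

**Definition 1.** Two models $M$ and $\tilde M$ are *equivalent* if $k=\tilde k$ and, after the latent coordinates of one are permuted and rescaled, $f=\tilde f$, $p=\tilde p$, $w/\tilde w$ is constant, and $h-\tilde h$ depends on $t$ alone.

Equivalent models agree on the map $f(z)\mapsto f(\gamma z)$, which advances an individual from age $t$ to age $\gamma t$. They also agree on the difference in hazard between any two people of the same age. A life table, if available, fixes the remaining function of $t$ almost everywhere.

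## 3 Identifiability

Fix a nonempty open interval of ages $I\subset(0,\infty)$. It may be short and far from zero.

### 3.1 Noiseless setting ($\epsilon'=0$)

Our main result concerns mortality.

**Theorem 1.** *Let $M$ and $\tilde M$ be noiseless models satisfying (A1)–(A3), with $w=\tilde w=1$. If $P_t=\tilde P_t$ for all $t\in I$, then $M$ and $\tilde M$ are equivalent.*

For volunteer bias we need a condition on the true rates.

- **(T)** $\ell$ is real-analytic, and for every $u$ and $i$, the function $s\mapsto\partial_i\ell(u+s\mathbf 1)$ has no finite limit as $s\to\infty$.

Independent lognormal, gamma and Weibull rates satisfy (T). So do jointly lognormal rates with log-covariance $\Sigma$, provided no entry of $\Sigma^{-1}\mathbf 1$ vanishes.

**Theorem 2.** *Let $M$ and $\tilde M$ be noiseless models satisfying (A1)–(A4), and let $M$ satisfy (T). If $P_t=\tilde P_t$ for all $t\in I$, then $M$ and $\tilde M$ are equivalent.*

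Appendix A contains the proofs, which we outline here. Following Pierson et al. (2019), we compare two models through $q=\tilde f^{-1}\circ f$. We need a version of their structural lemma that assumes neither differentiability nor a common latent law.

**Lemma 1.** *Let $f,\tilde f$ satisfy (A1), and let the random vectors $z,\tilde z$ have full support in their respective orthants. Suppose that $f(z)$ and $\tilde f(\tilde z)$ have the same law. Then $k=\tilde k$, the two decoders have the same image, and $q=\tilde f^{-1}\circ f$ is a permutation followed by component-wise increasing homeomorphisms of $[0,\infty)$. Moreover, $q(z)$ has the law of $\tilde z$.*

With a known prior and no deaths, $q$ preserves the latent law and the argument ends quickly. With deaths it need not, and we turn to velocities.

In logarithmic coordinates, individuals move with velocity $\mathbf 1$ according to $M$, and with velocity $(1/q_i')_i$ according to $\tilde M$. The difference $W$ is a motion whose effect on the cross-sections can be imitated by selection. We study all component-wise fields $U(y)=(U_i(y_i))_i$ with this property. For such fields, put
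$$U'=(U_i')_i,\qquad [U,V]=(U_iV_i'-V_iU_i')_i,\qquad \operatorname{div}U=\sum_iU_i' .$$

The fields that imitate selection turn out to form a Lie algebra. It is small because $H(y,t)\to0$ as $t\to0$: someone who reaches a given state almost immediately has had no time to die. Analyticity carries this constraint to the observed ages and gives the hypotheses of the next lemma.

**Lemma 2.** *Let $\mathfrak g$ be a vector space of smooth component-wise fields on $\mathbb R^k$, closed under $U\mapsto U'$ and under brackets. Suppose that, for every $y$:*

*(a) if $U\in\mathfrak g$ and $U(y)=U'(y)=0$, then $U''(y)=0$;*

*(b) if $U$ is the bracket of two elements of $\mathfrak g$ and $U(y)=0$, then $\operatorname{div}U(y)=0$.*

*Let $q_1,\dots,q_k$ be increasing smooth diffeomorphisms of $\mathbb R$. If $W=(1/q_i'-1)_i$ belongs to $\mathfrak g$, then $W$ is constant.*

Finally, a nonzero constant $W$ would make the law of $\log r$ invariant under a translation. Hence $W=0$, and the two models have the same trajectories.

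### 3.2 Noisy setting ($\epsilon'\ne0$)

Say that the rates *have a lognormal factor* if $\log r$ has the law of $\zeta+\sigma N\mathbf 1$, where $\sigma>0$ and $N$ is a standard normal scalar independent of the random vector $\zeta$. Every nondegenerate multivariate lognormal law has such a factor, as does every finite mixture of these laws.

**Proposition 1.** *Theorems 1 and 2 remain true with noise in each of the following cases.*

*(a) The two models have the same noise law, which may be arbitrary.*

*(b) The noise laws are arbitrary, both rate distributions have a lognormal factor, and $f(0)=\tilde f(0)=0$. In this case $\nu=\tilde\nu$ also follows.*

The condition $f(0)=0$ only assigns a constant shift to the noise. Thus, within the class in (b), a model with independent lognormal rates is identifiable with $k,f,p,h,w$ and $\nu$ all unknown.

## 4 Learning from four ages

The preceding proofs use analytic continuation. If excess mortality has no direct dependence on chronological age, an explicit formula replaces it. We can then also let mortality depend on time-independent traits.

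Write $x_t=f(rt)+\xi+\epsilon$, where $\xi=g(b)$. Call a model *state-driven* if it has the following properties.

- (A1) and (A2) hold, and $w=1$.
- The hazard is $\lambda_0(t)+h_1(z,\xi)$. Here $h_1$ is measurable, and $\lambda_0$ and each $h_1(\cdot,\xi)$ are as in (A3).
- At birth, $\xi$ is independent of $r$ and has a known law $\nu_0$. The error $\epsilon$ has a known law and is independent of everything else.
- Either **(S1)** $\xi=0$, or **(S2)** the map $(z,\xi)\mapsto f(z)+\xi$ is injective on $[0,\infty)^k\times\operatorname{supp}\nu_0$ and the characteristic function of $\epsilon$ has no zeros.

Case (S1) covers traits that do not affect mortality, since these can be included in $\epsilon$. Case (S2) is intended for data with many more features than latent variables.

In both cases $P_t$ determines the law $Q_t$ of $f(rt)+\xi$ among survivors. For $\gamma>1$, define
$$Q^\sharp_{t,\gamma}=\Big(\frac{dQ_t}{dQ_{\gamma t}}\Big)^{1/(\gamma-1)}Q_t,\qquad p_\gamma(r)=p(r)\Big(\frac{p(r)}{p(r/\gamma)}\Big)^{1/(\gamma-1)} .$$

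**Proposition 2.** *In a state-driven model, $Q^\sharp_{t,\gamma}$ has finite mass if and only if $p_\gamma$ is integrable. Its normalization is then the law of $f(r^\sharp t)+\xi$, where $r^\sharp$ has density proportional to $p_\gamma$ and $\xi\sim\nu_0$ is independent of $r^\sharp$.*

The hazard has disappeared. Each person aged $t$ is weighted by a power of the odds that their noise-free features came from the younger of the two groups. This weight contains the inverse of their survival probability as a factor.

The function $p_\gamma$ is integrable for independent gamma or Weibull rates. For lognormal rates with any nondegenerate covariance, completing the square shows that $r^\sharp$ has the law of $\gamma^{-1/(\gamma-1)}r$. The reweighted population is then exactly a population without deaths, seen at age $t\gamma^{-1/(\gamma-1)}$.

**Theorem 3.** *Let $\gamma,\eta>1$ with $\log\gamma/\log\eta$ irrational, and let $t>0$. Let $M,\tilde M$ be state-driven models with the same $\nu_0$ and the same law of $\epsilon$, and suppose that $p_\gamma$ and $p_\eta$ are integrable. If their cross-sections agree at the ages*
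$$t,\quad\gamma t,\quad\eta t,\quad\gamma\eta t,$$
*then $k=\tilde k$. After a permutation and rescaling, $f=\tilde f$, $p=\tilde p$, and $h_1-\tilde h_1$ equals a single constant for all $z$ and $\nu_0$-almost all $\xi$.*

*If only $p_\gamma$ is assumed integrable, the three ages $t,\gamma t,\gamma^2t$ determine the map $f(z)\mapsto f(\gamma z)$.*

The choice $t=40$, $\gamma=5/4$, $\eta=6/5$ gives the ages quoted in the introduction.

## 5 Limits of identifiability

When our assumptions are relaxed, selection can hide any smooth local distortion of the decoder.

**Proposition 3.** *Take $k=d=1$, $f(z)=z$, $h=0$, $w=1$ and no noise. Let $\tilde f\ne f$ be an increasing smooth diffeomorphism of $[0,\infty)$ that equals $f$ outside a compact subset of $(0,\infty)$. A model with decoder $\tilde f$ reproduces the cross-sections in each of the following settings.*

*(i) At any two prescribed ages, for any $p$ satisfying (A2), using a state-driven model.*

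*(ii) At all ages, for $p(r)=r^{-2}e^{-1/r}$, using a model that satisfies (A1)–(A4).*

*(iii) At all ages above any prescribed $t_0>0$, for the same $p$, using a model with $\tilde w=1$ that satisfies (A1)–(A3) except that one $\kappa_j$ is only smooth.*

The density in (ii) is analytic but has a power tail, so it fails (T). Theorem 1 does apply to this density, so (iii) isolates the role of analyticity.

## 6 Related work

**Rates of aging.** The closest work is Pierson et al. (2019), from which we take the model, the order-isomorphism assumption and the difference map. Their theorem uses one age, with known rate and noise laws and no selection. They also raised the question of unknown noise. Lewbel and Pendakur (2017) identify related models in which random coefficients multiply regressors inside unknown functions. Gupta et al. (2026) accommodate survivorship bias in methylation data through regularized unbalanced optimal transport, which chooses a decomposition by minimizing a cost.

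**Mortality selection.** The effects of heterogeneous mortality are classical in demography (Vaupel et al., 1979; Vaupel and Yashin, 1985). Vaupel and Zhang (2010) relate population change to individual change and attrition. Nelson et al. (2020) correct cross-sectional biomarker analyses using mortality correlates obtained from longitudinal studies. Our results use no such external information.

**Dynamics from snapshots.** Hashimoto et al. (2016), Lavenant et al. (2024) and Guan et al. (2025) give recovery guarantees for gradient-driven diffusions without unknown selection. Weinreb et al. (2018) describe the ambiguities caused by unknown sources and sinks. Zhang et al. (2025) show that drift and growth are confounded for Ornstein–Uhlenbeck processes with quadratic fitness. Nguyen and Malysheva (2026) characterize invisible autonomous drifts through a density-weighted divergence, which is the operator used in Appendix A.4. We know of no earlier theorem that jointly identifies a nonparametric decoder, rate distribution and hazard from normalized cross-sections of survivors.

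**Proof techniques.** Identification from the limit of short durations goes back to Elbers and Ridder (1982). Gaillac and Gautier (2021) use quasi-analytic continuation to handle regressors with limited variation. Contrasting log-densities across an auxiliary variable is standard in nonlinear ICA (Hyvärinen et al., 2019). The dimension bound inside Lemma 2 is Lie's classical bound for vector fields on a line (Lie, 1880), and we include its short proof. The order-theoretic part of Lemma 1 and the deconvolution argument in Lemma 5 are also standard.

## 7 Discussion

In the order-isomorphic rate model, with hazards satisfying (A3) and known noise, survivors carry enough information to separate individual change from selective death. The resulting hazard differences could be checked against death records that played no part in fitting.

Several restrictions matter. We exclude cohort effects and jumps in the latent state. Theorems 1 and 2 let selection depend only on the latent state and age, while Theorem 3 admits dependence on fixed traits at the price of injectivity.

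Estimation may also be hard. Analytic continuation is unstable, and the weights in Section 4 can be very uneven. For lognormal rates, the cross-sections at ages 40 and 50 are reweighted into a population aged about 16, whose states are thinly sampled if rates vary little. Finite-sample guarantees remain open.

## A Proofs

### A.1 The difference map

*Proof of Lemma 1.* The image of $\tilde f$ is $\sigma$-compact, hence Borel. The set $E=\{u:f(u)\in\operatorname{im}\tilde f\}$ has probability one under the law of $z$, so it is dense.

Given $u$, choose $u^+\in E$ strictly larger in every coordinate, and $u_n\in E$ with $u_n\to u$. For large $n$,
$$0\preceq\tilde f^{-1}(f(u_n))\preceq\tilde f^{-1}(f(u^+)).$$
A subsequence of the middle terms converges, and continuity gives $f(u)\in\operatorname{im}\tilde f$. By symmetry the images agree. Thus $q$ is a bijective order isomorphism between the closed orthants, and $q(0)=0$.

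A nonzero point lies on a coordinate axis exactly when the points below it are totally ordered. Two such points lie on the same axis exactly when they are comparable. So $q$ maps axes onto axes bijectively, and $k=\tilde k$. Each point is the supremum of its projections on the axes, and $q$ preserves suprema. Hence $q$ acts component-wise after a permutation. Each component is an increasing bijection of $[0,\infty)$, and so is a homeomorphism.

Finally, for compact $C$,
$$\Pr(q(z)\in C)=\Pr(f(z)\in\tilde f(C))=\Pr(\tilde z\in C).\qquad\blacksquare$$

### A.2 Cumulative hazards

Write $\partial_\tau=t\partial_t$. Let $\mathcal A$ consist of the smooth functions $a$ on $\mathbb R^k\times(0,\infty)$ with the following property: for every multi-index $\alpha$, every $n\ge0$ and every $y$, the function
$$t\mapsto\partial_y^\alpha\partial_\tau^n a(y,t)$$
is real-analytic on $(0,\infty)$ and tends to zero as $t\to0$.

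This vector space is closed under $\partial_i$ and $\partial_\tau$, under multiplication by smooth functions of $y$, and under smooth substitutions in $y$. By the identity theorem,
$$a\in\mathcal A\ \text{ and }\ a(y,\cdot)\text{ constant on }I\quad\Longrightarrow\quad a(y,\cdot)=0. \tag{2}$$

**Lemma 3.** *Under (A3), $H\in\mathcal A$, and $H(y,t)\to0$ as $t\to0$ uniformly on each set $\{y\preceq y^0\}$. Each $t_0>0$ has a complex neighborhood, independent of $y$, on which $H(y,\cdot)$ extends holomorphically with $\operatorname{Re}H\ge0$.*

*Proof.* Substituting $s=ut$ gives
$$H(y,t)=\sum_j\int_0^1 t^{\beta_j}\kappa_j(ut)\,u^{\beta_j-1}h_j(ue^y)\,du .$$
The bounds in (A3) allow differentiation under the integral to every order. For each $n$, we have $\partial_\tau^n[t^{\beta_j}\kappa_j(ut)]=O(t^{\beta_j})$ as $t\to0$, uniformly in $u\in[0,1]$. This proves the claims about limits.

Each $\kappa_j$ extends holomorphically to a neighborhood of $[0,t_0]$. For $t$ in a small disc around $t_0$, the factor $t^{\beta_j}\kappa_j(ut)$ is therefore holomorphic and bounded, with positive real part, for all $u\in[0,1]$. The remaining factors are nonnegative. This gives the extension of $H$. The same domination gives the analyticity of its derivatives. ∎

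**Lemma 4.** *Suppose that*
$$\Delta(y-\tau\mathbf 1)=B(y,t)+c(t)$$
*for all $y\in\mathbb R^k$ and all $t$ in a nonempty open interval $J$. Assume that each $B(y,\cdot)$ is real-analytic on $(0,\infty)$. Assume also that, as $s\to-\infty$, $B(y+s\mathbf 1,e^st)$ tends to a constant independent of $(y,t)$. Then $\Delta$ is constant, and $B(y,t)$ is independent of $y$ for every $t>0$.*

*Proof.* Put $F(y,y',t)=B(y,t)-B(y',t)$. Choose $s<0$ close enough to zero that $J\cap e^{-s}J$ is nonempty. On that interval,
$$F(y+s\mathbf 1,y'+s\mathbf 1,e^st)=\Delta(y-\tau\mathbf 1)-\Delta(y'-\tau\mathbf 1)=F(y,y',t).$$
The two outer expressions are analytic in $t$, so they agree for all $t>0$ and all $y,y'$. Iterating gives
$$F(y,y',t)=F(y+ns\mathbf 1,y'+ns\mathbf 1,e^{ns}t)\longrightarrow0 .$$
Thus $F=0$, which proves both claims. ∎

### A.3 Rigidity of component-wise fields

*Proof of Lemma 2.*

**Step 1: a differential equation at each point.** Fix $y$ and $i$. Applying (a) to $U,U',U'',\dots$ shows that $U(y)=U'(y)=0$ forces all derivatives of $U$ to vanish at $y$. By linearity, the Taylor series at $y$ of any $U\in\mathfrak g$ is determined by $(U(y),U'(y))\in\mathbb R^{2k}$.

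Let $E$ be the space of formal power series spanned by $1$ and the Taylor series of $U_i$ at $y_i$, for $U\in\mathfrak g$. It is finite-dimensional. It is closed under differentiation $\partial$ and, since $[1,\cdot]=\partial$, under brackets.

The nonzero elements of $E$ have exactly $\dim E$ different orders of vanishing. Closure under $\partial$ shows that these orders are $0,1,\dots,n$, where $n=\dim E-1$. The bracket of series with distinct orders $j$ and $j'$ has order $j+j'-1$. If $n\ge1$, taking the orders $n$ and $n-1$ gives $2n-2\le n$. Thus $n\le2$.

We claim that $\partial^3=\mu\partial$ on $E$ for some real $\mu$. The operator $\partial$ is singular because it kills $1$.

- If $n\le1$, its characteristic polynomial is $X$ or $X(X-\rho)$ with $\rho$ real, and the claim follows.
- If $n=2$, take a basis with orders $0,1,2$. Its three pairwise brackets also have orders $0,1,2$, so they span $E$. By the Jacobi identity, $\partial=[1,\cdot]$ is then a linear combination of commutators of operators on $E$, and has trace zero. Its characteristic polynomial is $X^3-\mu X$, and Cayley–Hamilton gives the claim.

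Put $u=W_i'$. We have shown that for each $a\in\mathbb R$ there is a real $\mu(a)$ with
$$u''(a)=\mu(a)u(a),\qquad u'''(a)=\mu(a)u'(a).$$

**Step 2: one equation on the whole line.** Suppose $u\not\equiv0$. Since $u'''u-u''u'=0$, the ratio $u''/u$ is locally constant where $u\ne0$. Let $\mu$ be its value on one such interval. Enlarge that interval to a maximal open interval $J$ on which $u''=\mu u$.

Suppose $J$ has a finite endpoint $a$. Uniqueness for linear ODEs gives $(u(a),u'(a))\ne(0,0)$. Thus $u$ has no zeros in a punctured neighborhood of $a$, and $u''=\mu_1u$ just beyond $a$ for some constant $\mu_1$. Continuity of $u''$ and $u'''$ gives
$$(\mu-\mu_1)u(a)=(\mu-\mu_1)u'(a)=0 .$$
So $\mu_1=\mu$, contradicting maximality. Hence $J=\mathbb R$.

**Step 3: the possible solutions.** The function $v_i=1+W_i=1/q_i'$ is positive and satisfies $v_i'''=\mu v_i'$. Since $q_i$ is onto, the integral of $1/v_i$ diverges at both ends of the line.

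If $\mu>0$, then $v_i$ is a combination of $1$ and $e^{\pm\sqrt\mu\,y_i}$. A nonzero exponential term violates positivity or divergence. If $\mu=0$, then $v_i$ is a polynomial of degree at most two, and the same two conditions force it to be constant. Including the case $\mu<0$, we obtain
$$W_i(y_i)=a_i+b_i\sin(\omega_iy_i+\phi_i),\qquad b_i\ge0,\quad\omega_i>0 .$$

**Step 4: no oscillation.** Suppose that some $b_i$ is positive. Call its frequency $\omega$, and let $S=\{j:b_j>0,\ \omega_j=\omega\}$. Choose a real polynomial $R$ with $R(-\omega^2)=1$ that vanishes at $0$ and at every $-\omega_j^2\ne-\omega^2$. Then $U=R(\partial^2)W$ belongs to $\mathfrak g$. Its components are $b_j\sin(\omega y_j+\phi_j)$ for $j\in S$, and zero otherwise.

For $j\in S$ we have $[U,U']_j=-\omega^2b_j^2$. The field $Y=[[U,U'],U']$ therefore has components
$$Y_j=\omega^4b_j^3\sin(\omega y_j+\phi_j)\qquad(j\in S),$$
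and its other components vanish. At a point with $y_j=-\phi_j/\omega$ for all $j\in S$,
$$Y(y)=0,\qquad\operatorname{div}Y(y)=\omega^5\sum_{j\in S}b_j^3>0 .$$
This contradicts (b). Hence every $b_i$ is zero. ∎

### A.4 Identifiability in the noiseless setting

*Proof of Theorems 1 and 2.* Let $\mathcal N=\mathcal A$ for Theorem 1. For Theorem 2, let $\mathcal N$ consist of sums of an element of $\mathcal A$ and a smooth function of $y$. In both cases $\mathcal N$ has the closure properties listed for $\mathcal A$. Let $\mathcal C$ be the smooth functions of $t\in I$ alone. When a function is considered only on $\mathbb R^k\times I$, membership in $\mathcal N$ means that it is the restriction of an element of $\mathcal N$.

**Step 1: comparing the densities.** Apply Lemma 1, relabel the coordinates of $\tilde M$, and express $q$ in logarithmic coordinates. Then $q(y)=(q_i(y_i))_i$, where each $q_i$ is an increasing homeomorphism of $\mathbb R$, and $q$ carries $\pi_t$ to $\tilde\pi_t$ for every $t\in I$.

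Each $q_i$ is a smooth diffeomorphism. To see this, fix $t\in I$. The product of the Stieltjes measures $dq_i$ has the continuous density $\pi_t(y)/\tilde\pi_t(q(y))$. Integrating the other coordinates over a unit cube shows that $q_i$ is $C^1$ and that $q_i'(a)=F_i(a,q_i(a))$, where
$$F_i(a,b)=C_i\int_{[0,1]^{k-1}}\frac{\pi_t(a,y_{-i})}{\tilde\pi_t(b,q_{-i}(y_{-i}))}\,dy_{-i},\qquad C_i>0 .$$
The function $F_i$ is smooth and positive, which proves the assertion.

Define
$$\begin{aligned}
L(y,t)&=\ell(y-\tau\mathbf 1),\\
\tilde L(y,t)&=\tilde\ell(q(y)-\tau\mathbf 1)+\textstyle\sum_i\log q_i'(y_i),\\
A(y,t)&=\tilde H(q(y),t)-H(y,t)+\log w(e^y)-\log\tilde w(e^{q(y)}).
\end{aligned}$$
Equation (1) and the change of variables formula give
$$\tilde L=L+A+c(t)\qquad\text{on }\mathbb R^k\times I. \tag{3}$$
Here $c$ is smooth because all the other terms are. By Lemma 3 and (A4), $A\in\mathcal N$, and there is a constant $A_0$ such that
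$$A(y,t)\to A_0\quad\text{when }t\to0\text{ and all }y_i\to-\infty. \tag{4}$$

**Step 2: the Lie algebra.** For a smooth component-wise field $U$, define on $\mathbb R^k\times I$
$$\mathcal DU=\operatorname{div}U+U\cdot\nabla L,$$
and let
$$\mathfrak g=\{U:\mathcal DU\in\mathcal N+\mathcal C\}.$$

Put $v=(1/q_i')_i$ and $W=v-\mathbf 1$. Direct differentiation gives
$$(\partial_\tau+\mathbf 1\cdot\nabla)L=0,\qquad(\partial_\tau+v\cdot\nabla)\tilde L=-\operatorname{div}W .$$
Applying $\partial_\tau+v\cdot\nabla$ to (3) therefore yields
$$\mathcal DW=-(\partial_\tau+v\cdot\nabla)A-\partial_\tau c ,$$
so $W\in\mathfrak g$. We also have the identities
$$\mathcal D(U')=(\partial_\tau+\mathbf 1\cdot\nabla)\mathcal DU,\qquad
\mathcal D[U,V]=U\cdot\nabla\mathcal DV-V\cdot\nabla\mathcal DU .$$
They show that $\mathfrak g$ is closed under differentiation and brackets. Since $\nabla$ kills $\mathcal C$, the second identity gives the stronger conclusion
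$$\mathcal D[U,V]\in\mathcal N\qquad(U,V\in\mathfrak g). \tag{5}$$

**Step 3: the hypotheses of Lemma 2.** Let $U\in\mathfrak g$ vanish at $y$. The function $a_i=\partial_i\mathcal DU$ belongs to $\mathcal N$, and at this $y$,
$$U_i''(y_i)+U_i'(y_i)\,\partial_i\ell(y-\tau\mathbf 1)=a_i(y,t)\qquad(t\in I). \tag{6}$$

For Theorem 1 we have $\mathcal N=\mathcal A$. If $U'(y)=0$, then (6) and (2) give $U''(y)=0$, which is (a). If $U$ is a bracket, then $\mathcal DU(y,t)=\operatorname{div}U(y)$ is constant on $I$. It vanishes by (5) and (2), which is (b).

For Theorem 2, both sides of (6) are analytic on $(0,\infty)$, so (6) holds for all $t>0$. The right side has a finite limit as $t\to0$, whereas $\partial_i\ell(y-\tau\mathbf 1)$ has none by (T). Hence $U_i'(y_i)=0$ for every $i$. Thus $U(y)=0$ implies $U'(y)=0$ for every $U\in\mathfrak g$. This gives (b), and applying it to $U'$ gives (a).

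In both cases Lemma 2 shows that $W$ is constant.

**Step 4: the constant is zero.** Now $q(y+\delta v)=q(y)+\delta\mathbf 1$, so $\tilde L(y+\delta v,e^\delta t)=\tilde L(y,t)$. Fix $\delta>0$ small enough that $J=I\cap e^{-\delta}I$ is nonempty. For $t\in J$, equation (3) gives
$$\ell(y-\tau\mathbf 1+\delta W)-\ell(y-\tau\mathbf 1)=A(y,t)-A(y+\delta v,e^\delta t)+c(t)-c(e^\delta t).$$
By (4), Lemma 4 applies with $B(y,t)=A(y,t)-A(y+\delta v,e^\delta t)$. Hence $\ell(\cdot+\delta W)-\ell$ is constant. The constant is zero because $e^\ell$ integrates to one. No probability density on $\mathbb R^k$ is invariant under a nonzero translation, so $W=0$.

**Step 5: the remaining parameters.** The map $q$ is a translation in $y$, that is, a rescaling in $z$. Rescale $\tilde M$ so that $q$ is the identity and $f=\tilde f$. Equation (3) becomes
$$(\tilde\ell-\ell)(y-\tau\mathbf 1)=A(y,t)+c(t).$$
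Lemma 4 and normalization give $\tilde\ell=\ell$. The lemma also shows that $A(y,t)$ is independent of $y$ for all $t>0$. Letting $t\to0$ at fixed $y$ shows that $w/\tilde w$ is constant. Hence $\tilde H-H$ depends on $t$ alone. Since
$$h(rt,t)-\lambda_0(t)=\frac{d}{dt}H(\log r+\tau\mathbf 1,t),$$
the same is true of $\tilde h-h$. ∎

### A.5 Identifiability in the noisy setting

**Lemma 5.** *Let $\mu,\tilde\mu,\nu$ be probability measures on $\mathbb R^d$, with $\mu$ and $\tilde\mu$ supported in translates of $[0,\infty)^d$. If $\mu*\nu=\tilde\mu*\nu$, then $\mu=\tilde\mu$.*

*Proof.* After a common translation, both measures are supported in $[0,\infty)^d$. For $a\in(0,\infty)^d$, the function
$$F(s)=\int e^{is\,a\cdot x}\,d(\mu-\tilde\mu)(x)$$
is holomorphic in the upper half-plane and continuous on its closure. It vanishes on a real interval around zero, because the characteristic function of $\nu$ is nonzero near the origin. Schwarz reflection and the identity theorem give $F=0$. Taking $s=i$ shows that the two Laplace transforms agree on $(0,\infty)^d$. ∎

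*Proof of Proposition 1.* Since $f(z)\succeq f(0)$, Lemma 5 reduces case (a) to the noiseless setting.

For case (b), let $\varphi$ be bounded and measurable, and put
$$Z_\varphi(t)=\int\varphi(y)\,w(e^y)\,e^{-H(y,t)}e^{\ell(y-\tau\mathbf 1)}\,dy .$$
Let $n_\sigma$ be the centered normal density with variance $\sigma^2$. The lognormal factor gives
$$Z_\varphi(t)=\mathbb E_\zeta\int_{\mathbb R}\varphi(\zeta+s\mathbf 1)\,w(e^{\zeta+s\mathbf 1})\,e^{-H(\zeta+s\mathbf 1,t)}\,n_\sigma(s-\log t)\,ds .$$
On a small complex disc around any $t_0>0$, the integrand is holomorphic in $t$. There $|e^{-H}|\le1$ by Lemma 3, and $|n_\sigma(s-\log t)|$ is bounded by an integrable function of $s$. So $Z_\varphi$ is real-analytic on $(0,\infty)$.

Take $\varphi(y)=\exp(i\theta\cdot f(e^y))$. The characteristic function of $P_t$ at $\theta$ is $\hat\nu(\theta)Z_\varphi(t)/Z_1(t)$, which is real-analytic in $t$. The same holds for $\tilde M$. Hence $P_t=\tilde P_t$ for all $t>0$.

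As $t\to0$, Lemma 3 and dominated convergence give
$$Z_\varphi(t)=\mathbb E\big[e^{i\theta\cdot f(rt)}\,w(rt)\,e^{-H(\log r+\tau\mathbf 1,t)}\big]\longrightarrow\lim_{z\to0}w(z)>0 .$$
The limit of $Z_1$ is the same. Thus $P_t\to\nu$ weakly, and likewise $\tilde P_t\to\tilde\nu$. Therefore $\nu=\tilde\nu$, and case (a) applies. ∎

### A.6 Cancelling mortality

The law $P_t$ determines $Q_t$ by Lemma 5 in case (S1), and by dividing characteristic functions in case (S2).

*Proof of Proposition 2.* Put $\bar h(z,\xi)=\int_0^1h_1(uz,\xi)\,du$. Among survivors of age $t$, the law of $(z,\xi)$ is proportional to
$$p(z/t)\,e^{-t\bar h(z,\xi)}\,dz\,\nu_0(d\xi). \tag{7}$$
The map $(z,\xi)\mapsto f(z)+\xi$ is a continuous injection on a $\sigma$-compact set, so it has a measurable inverse on its image. We may therefore compute density ratios in latent coordinates:
$$\frac{dQ_t}{dQ_{\gamma t}}\big(f(z)+\xi\big)\ \propto\ \frac{p(z/t)}{p(z/(\gamma t))}\,e^{(\gamma-1)t\bar h(z,\xi)} .$$
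Raising this to the power $1/(\gamma-1)$ and multiplying by (7) gives a positive multiple of $p_\gamma(z/t)\,dz\,\nu_0(d\xi)$. ∎

*Proof of Theorem 3.* The four cross-sections determine $Q^\sharp_{s,\gamma}$ for $s\in\{t,\eta t\}$. These measures are finite, so $\tilde p_\gamma$ is integrable too. By Proposition 2 and Lemma 5, $f(sr^\sharp)$ and $\tilde f(s\tilde r^\sharp)$ have the same law for both values of $s$. By Lemma 1, $k=\tilde k$ and, after relabeling, $q=\tilde f^{-1}\circ f$ is component-wise. It carries the law of $sr^\sharp$ to that of $s\tilde r^\sharp$.

Let $F_i$ and $\tilde F_i$ be the distribution functions of $tr_i^\sharp$ and $t\tilde r_i^\sharp$. Both are strictly increasing on $(0,\infty)$. The two values of $s$ give
$$\tilde F_i(q_i(a))=F_i(a)=\tilde F_i\big(q_i(\eta a)/\eta\big)\qquad(a>0).$$
Hence $q_i(\eta a)=\eta q_i(a)$.

So far we have used neither irrationality nor the integrability of $p_\eta$. Taking $\eta=\gamma$ gives $\tilde f(\gamma q(z))=f(\gamma z)$, which is the claim about three ages.

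With four ages we may exchange $\gamma$ and $\eta$, obtaining $q_i(\gamma a)=\gamma q_i(a)$ as well. The continuous function $q_i(a)/a$ is then invariant under a dense multiplicative subgroup of $(0,\infty)$, so it is constant. After rescaling, $f=\tilde f$.

By injectivity, the latent laws (7) of the two models now agree at ages $t$ and $\gamma t$. Let $\Delta=\tilde\ell-\ell$, and let $A(y,\xi)$ be the value of $\bar h(e^y,\xi)$ in $\tilde M$ minus its value in $M$. For $\nu_0$-almost every $\xi$ and, by continuity, every $y$,
$$\Delta(y-(\log s)\mathbf 1)=sA(y,\xi)+c_s\qquad(s=t,\ \gamma t), \tag{8}$$
where the constants $c_s$ do not depend on $\xi$. With $\delta=\log\gamma$, this gives
$$tA(y-\delta\mathbf 1,\xi)+c_t=\gamma tA(y,\xi)+c_{\gamma t}.$$
Taking differences and iterating,
$$A(y,\xi)-A(y',\xi)=\gamma^{-n}\big[A(y-n\delta\mathbf 1,\xi)-A(y'-n\delta\mathbf 1,\xi)\big]\longrightarrow0,$$
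because both hazards are bounded near $z=0$ for fixed $\xi$.

By (8), $\Delta$ is constant, and hence zero. Then $A=-c_t/t$ for almost every $\xi$. Finally, $h_1=\bar h+z\cdot\nabla_z\bar h$, so $\tilde h_1-h_1$ equals the same constant. ∎

### A.7 Counterexamples

*Proof of Proposition 3.* We regard hazards and participation probabilities as functions of $y$. Let $\psi(y)=\log\tilde f(e^y)$. To match the data at age $s$, the second model must have latent log-density
$$\ell(\psi(y)-\log s)+\log\psi'(y)=\ell(y-\log s)+E_s(y),$$
where $E_s$ is smooth and compactly supported. It suffices to match this up to an additive function of $s$.

If $A$ and all its derivatives are bounded, then $A+A'+C$ is an admissible hazard for large $C$. Its cumulative hazard at state $y$ and age $s$ is
$$s\int_{-\infty}^0e^u(A+A'+C)(y+u)\,du=sA(y)+sC. \tag{9}$$

(i) Let the ages be $t$ and $\gamma t$, with $\gamma>1$. Define
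$$\begin{aligned}
E(u)&=(E_t-E_{\gamma t}/\gamma)(u+\log t),\\
\Delta(u)&=\sum_{n\ge0}\gamma^{-n}E(u-n\log\gamma),\\
A(y)&=\big(\Delta(y-\log t)-E_t(y)\big)/t .
\end{aligned}$$
These functions and all their derivatives are bounded. Since $\Delta(u)-\gamma^{-1}\Delta(u-\log\gamma)=E(u)$, we have
$$\Delta(y-\log s)-sA(y)=E_s(y)\qquad(s=t,\ \gamma t).$$
Take $\tilde\ell=\ell+\Delta$, normalized, and the hazard in (9).

(ii) Here $\ell(u)=-u-e^{-u}$. Thus $E_s=-B-sA$ for every $s$, where
$$A(y)=e^{-\psi(y)}-e^{-y},\qquad B(y)=\psi(y)-y-\log\psi'(y).$$
Both functions are smooth and compactly supported. Take $\tilde p=p$, the hazard in (9), and $\tilde w$ proportional to $e^{-B}$.

(iii) Keep the hazard from (ii), set $\tilde w=1$, and add a second cause $\lambda_2(s)(B'(y)+C)$ with $C$ large. Choose $\lambda_2$ smooth and positive on $[0,\infty)$, with $\lambda_2(s)=1/s$ for $s\ge t_0$. For an individual with log-rate $u$ and any age $t\ge t_0$,
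$$\int_0^t\lambda_2(s)B'(u+\log s)\,ds=B(u+\log t)+\Gamma(u),$$
where
$$\Gamma(u)=\int_0^{t_0}\lambda_2(s)B'(u+\log s)\,ds-B(u+\log t_0)$$
is smooth and bounded. Taking $\tilde\ell=\ell+\Gamma$, normalized, cancels $\Gamma$. The survivors then have the required latent density at every age $t\ge t_0$. ∎
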